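# How Many Comparisons Does a Pareto Optimal Loss Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a linear reward is fitted to pairwise comparisons by minimizing a standard convex loss, it can reverse a comparison on which all voters agree. We ask whether this failure of Pareto optimality disappears when each term of the loss sees several answers from the same voter, and we determine exactly how many are needed. With features in $\mathbb R^d$, $d\ge2$, every candidate set admits a Pareto optimal convex loss whose terms see $k$ comparisons if and only if $k\ge 2\lceil d/2\rceil-1$. For terms that see a ranked list, the necessary and sufficient length is $2d-2$. Neither threshold depends on the number of candidates. The lower bounds hold on a single set of $O(d^4)$ candidates, against all convex losses, including those designed for that set. In particular, from dimension three on, no reweighting or convex regularization repairs pairwise training.

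## 1 Introduction

In reinforcement learning from human feedback (RLHF), a reward model is usually fitted by minimizing a loss with one term per pairwise comparison. Ge et al. [3] studied this procedure in their model of *linear social choice*, where rewards are linear in known features. They showed that the Bradley–Terry–Luce (BTL) loss and its convex relatives violate *Pareto optimality* (PO): the learned reward can prefer $b$ to $a$ although every voter prefers $a$ to $b$. Their remedy is a combinatorial rule that gives up loss minimization.

A loss with one term per comparison forgets which answers came from the same person. That information is often available, since annotators may rank several responses at once, and listwise losses such as Plackett–Luce make use of it [15]. This leads to two questions. *Can a convex loss be Pareto optimal if each of its terms sees several answers from one voter? If so, how many answers must a term see?*

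### 1.1 Our Approach

We restrict only what a term sees: either $k$ comparisons made by one voter, or one voter's ranking of $k$ candidates. The designer may inspect all the features first and then choose any losses that are convex in the parameter vector. The terms need not be smooth, share a functional form, or depend only on reward differences. This class contains BTL, hinge and Plackett–Luce losses, with arbitrary feature-dependent weights, margins and convex regularizers. A lower bound for the class therefore cannot be blamed on a poor choice of loss.

### 1.2 Our Results

Let $\kappa(d)=2\lceil d/2\rceil-1$ be the largest odd integer not exceeding $d$. The following amounts of information per term are necessary and sufficient for every candidate set in $\mathbb R^d$ to admit a Pareto optimal convex loss.

| Dimension | 2 | 3 | 4 | 5 | $d$ |
|---|---|---|---|---|---|
| Comparisons per term | 1 | 3 | 3 | 5 | $\kappa(d)$ |
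| List length per term | 2 | 4 | 6 | 8 | $2d-2$ |

Section 3 proves the lower bounds, which are our main technical contribution. For smooth losses with positive definite Hessians and nonzero minimizers, it also shows that the failure is a strict reversal on an unweighted profile.

Section 4 attains both thresholds with a least-squares loss. Along the way we show that, for $d\ge3$, the distributions of rankings on lists of length $2d-2$ determine the entire profile. We also show that convexity is essential: without it, one comparison per term always suffices.

### 1.3 Related Work

The impossibility theorem of Ge et al. [3] fixes a scalar loss of reward differences and then constructs a bad instance in the plane. We fix the instance first and let the loss depend on it. Under this order of quantifiers, pairwise convex losses succeed in the plane and fail from dimension three on.

Hollender and Kraiczy [9] extend the impossibility to polynomial rewards and to one-hidden-layer networks. They recover PO for linear rewards in an idealized setting with uniformly distributed comparison directions, and they suggest studying reweighting. Our lower bound shows that on a finite candidate set, reweighting fixed in advance of the votes cannot work in general. Nasipuri et al. [11] enforce the axioms by adding a slack to each candidate's reward. The losses in these papers are pairwise; see [8] for a survey.

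Several answers per voter have been studied for identification. Ge et al. [4] show that two comparisons per voter identify the distribution of voter types when comparison directions are not confined to a finite set. For unrestricted rankings, Halpern et al. [7] show that incomplete lists do not even determine the plurality winner.

Our proofs draw on several existing ideas. That $d$ comparisons determine the profile is a theorem of Varchenko and Gelfand [14] on hyperplane arrangements. Averaging voters' parameter vectors appears in [12]. Subgradients at a single point were used to prove lower bounds for convex surrogates in [13]. Lemmas 3.4 and 3.5 adapt von Staudt's ruler arithmetic and the perturbation technique of Mnëv [10] and Goodman, Pollack and Sturmfels [6]. Goaoc and Padrol [5] prove a closely related rigidity theorem. We need a version whose auxiliary vectors stay in a prescribed open set, and we prove it directly.

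## 2 The Model

We follow [3]. A finite set $C$ of $m\ge2$ candidates has distinct feature vectors $x_c\in\mathbb R^d$, where $d\ge2$. A parameter vector $\theta$ gives candidate $c$ the reward $\langle\theta,x_c\rangle$. If all rewards are distinct, $\theta$ is *nondegenerate* and induces a ranking $\sigma_\theta$. Let $\Sigma$ be the set of these *feasible* rankings. It is closed under reversal $\sigma\mapsto\bar\sigma$.

A *profile* is a nonzero function $\pi:\Sigma\to\mathbb R_{\ge0}$ that records the total weight of the voters with each ranking. It is *unweighted* if its values are integers. For a function $f$ on $\Sigma$ we write $f(\pi)=\sum_\sigma\pi(\sigma)f(\sigma)$.

A *comparison* is a pair $h=(a,b)$ of distinct candidates. Its *difference vector* is $z_h=x_a-x_b$. Its *answer* $s_h(\sigma)$ is $1$ if $a\succ_\sigma b$ and $-1$ otherwise. It is *unanimous* in $\pi$ if $s_h=1$ on the support of $\pi$.

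Let $\mathcal F_k$ be the linear span of the real functions on $\Sigma$ that depend on at most $k$ answers. Equivalently, $\mathcal F_k$ consists of the polynomials of degree at most $k$ in the $s_h$. Let $\mathcal G_k$ be the span of the functions that depend only on the relative order of some set of at most $k$ candidates.

**Definition 2.1 (Losses).** A *loss* for $C$ is a function $L:\mathbb R^d\times\Sigma\to\mathbb R_{\ge0}$. It is *convex* if each $L(\cdot;\sigma)$ is convex. It is a *$k$-comparison loss* if $L(\theta;\cdot)\in\mathcal F_k$ for all $\theta$, and a *length-$k$ loss* if $L(\theta;\cdot)\in\mathcal G_k$ for all $\theta$.

The standard losses of [3], $L(\theta;\sigma)=\sum_{a\succ_\sigma b}\ell(\langle\theta,x_b-x_a\rangle)$, are 1-comparison losses. The Plackett–Luce loss summed over lists of $k$ candidates is a length-$k$ loss.

**Definition 2.2 (Pareto optimality).** A loss *guarantees PO* if, for every profile $\pi$ and every comparison $h$ that is unanimous in $\pi$,
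$$\inf_{\theta:\ \langle\theta,z_h\rangle\le0}L(\theta;\pi)>\inf_\theta L(\theta;\pi).$$

In the language of [3], every rule that minimizes $L$ must satisfy PO. As in [9], a tie counts as a failure; otherwise a constant loss would qualify. Section 3.2 shows that for well-behaved losses our lower bounds depend neither on ties nor on weights.

Throughout, $e_1,\dots,e_d$ is the standard basis, $\mathbf 1=\sum_i e_i$, and $[d]=\{1,\dots,d\}$.

## 3 Losses That See Too Little

### 3.1 General Convex Losses

For $d=2$ the lower bounds only say that a loss which ignores the votes cannot guarantee PO. This is clear from the single-voter profiles $\sigma$ and $\bar\sigma$. We therefore assume $d\ge3$.

**Theorem 3.1.** *For every $d\ge3$ there is a set of $O(d^4)$ candidates in $\mathbb R^d$ on which no convex $k$-comparison loss with $k<\kappa(d)$, and no convex length-$k$ loss with $k<2d-2$, guarantees PO.*

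The proof shows that the subgradients at zero of a Pareto optimal loss reproduce the geometry of the voters. It then exhibits voters whose geometry cannot be reproduced from few answers at a time. The four lemmas are proved in Appendix A.

*Proof.* **Step 1: subgradients at zero.** Let $L$ be a convex loss on any candidate set, and suppose that $L(\theta;\cdot)$ lies in a linear space $\mathcal F$ for every $\theta$. Finite convex functions are locally Lipschitz and differentiable almost everywhere. We can therefore choose $\theta_n\to0$ such that
$$g(\sigma)=-\lim_n\nabla L(\theta_n;\sigma)$$
exists for all $\sigma\in\Sigma$. Since $\mathcal F$ is finite-dimensional, it is closed, so the coordinates of $g$ lie in $\mathcal F$. Passing to the limit in the gradient inequality gives
$$L(\theta;\pi)\ge L(0;\pi)-\langle g(\pi),\theta\rangle. \tag{1}$$

Fix comparisons $h_1,\dots,h_d$ with linearly independent difference vectors $z_1,\dots,z_d$. Let $Z(\pi)$ contain $z_i$ if $h_i$ is unanimous in $\pi$, and $-z_i$ if its reverse is. Call $\pi$ *stalled* if $Z(\pi)\neq\emptyset$ and $-g(\pi)$ is a nonnegative combination of $Z(\pi)$. By (1), a stalled profile satisfies
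$$L(\theta;\pi)\ge L(0;\pi)\quad\text{whenever }\langle\theta,z\rangle\ge0\text{ for all }z\in Z(\pi). \tag{2}$$

If $L$ guarantees PO, no profile is stalled. Indeed, some $\theta$ has loss below the infimum over each half-space $\{\langle\cdot,z\rangle\le0\}$ with $z\in Z(\pi)$. This $\theta$ lies in none of these half-spaces and has smaller loss than $0$, which contradicts (2).

A fixed-point argument turns the absence of stalled profiles into linear separation.

**Lemma 3.2.** *Suppose that all $2^d$ patterns of answers to $h_1,\dots,h_d$ occur in $\Sigma'\subseteq\Sigma$, and that no profile supported on $\Sigma'$ is stalled. Then there is $w\in\mathbb R^d$ such that, for $\sigma\in\Sigma'$, we have $\langle w,g(\sigma)\rangle>0$ if all $d$ answers are $1$, and $\langle w,g(\sigma)\rangle<0$ if all are $-1$.*

By linear independence, all patterns occur in $\Sigma'=\Sigma$.

**Step 2: a bent grid of voters.** Let $T=[d]^{d-1}$. Call a map on $T$ *reducible* if it is a sum of maps that each ignore at least one of the $d-1$ coordinates. For $\delta,\eta>0$, define
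$$u_{j,i}=e_j-i\,e_d+\delta e_i,\qquad U=\{u_{j,i}\pm\eta e_d:\ j\in[d-1],\ i\in[d]\}.$$
When $\delta=0$, the hyperplanes $u_{j,i}^\perp$ cut an ordinary grid out of the affine hyperplane where the last coordinate is $1$. The term $\delta e_i$ bends this grid.

**Lemma 3.3.** *There are $\delta=2^{-2^{\alpha}}$ and $\eta=2^{-2^{\beta}}$, with positive integers $\alpha,\beta=O(d\log d)$, and points $p_t\in\mathbb R^d_{>0}$ for $t\in T$, such that:*

1. *for each $u\in U$, the sign of $\langle u,p_t\rangle$ is never zero and depends on at most one coordinate of $t$;*
2. *no reducible $\varphi:T\to\mathbb R^d$ satisfies $\operatorname{sgn}\langle u,\varphi(t)\rangle=\operatorname{sgn}\langle u,p_t\rangle$ for all $u\in U$ and $t\in T$.*

Let $\mathcal A$ be the set of all vectors with the property in part 1. It is open, and it contains $U$ and every nonzero nonnegative vector.

**Step 3: rigidity.** The vector $w$ in Lemma 3.2 need not be close to the difference vectors. To control it, we add comparisons that fix the geometry up to a linear map. We keep their directions in $\mathcal A$, so that each still reveals at most one coordinate of $t$.

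A *ruler construction* is a sequence of nonzero vectors that begins with $e_1,\dots,e_d,\mathbf1$ and in which every later vector spans an intersection $\operatorname{span}(a,b)\cap E$. Here $a,b$ are earlier vectors and $E$ is spanned by earlier vectors. Rescaling an earlier vector is a special case.

**Lemma 3.4.** *There is a ruler construction of length $O(d^2)$ that contains $U$ and whose other vectors are nonnegative. In particular, it lies in $\mathcal A$.*

Let $\varphi$ map a finite set $Q\subset\mathbb R^d$ to $\mathbb R^d$, and let $P\subseteq Q$. We say that $\hat v$ *represents $v$ on $P$ under $\varphi$* if
$$\operatorname{sgn}\langle\hat v,\varphi(p)\rangle=\operatorname{sgn}\langle v,p\rangle\quad\text{for all }p\in P\text{ with }\langle v,p\rangle\ne0.$$

**Lemma 3.5.** *Let $v_1,\dots,v_r$ be a ruler construction in an open set $\mathcal A$ of nonzero vectors, and let $P\subset\mathbb R^d$ be finite. There are a set $V\subset\mathcal A$, with $\mathbf1\in V$ and $|V|\le2dr$, and a finite set $Q\supseteq P$ with the following property. If every $v\in V$ has a representative on $Q$ under $\varphi:Q\to\mathbb R^d$, then there is an invertible matrix $A$ such that every $v_i$ represents itself on $P$ under $A\varphi$.*

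Apply this to the construction of Lemma 3.4 and to $P=\{p_t:t\in T\}$. We obtain $V$ and $Q$ with $|V|=O(d^3)$.

**Step 4: the candidates.** For each $p\in Q$, choose a nearby point $\tilde p$ such that for all $v\in V$, the product $\langle v,\tilde p\rangle$ is nonzero and has the sign of $\langle v,p\rangle$ whenever the latter is nonzero. Since $V\subset\mathcal A$, we take $\tilde p=p$ for $p\in P$.

For each $v\in V$, choose a *cluster* of $d$ linearly independent vectors so close to $v$ that they have the same sign as $v$ at every $\tilde p$. List the members of all clusters as $z_1,\dots,z_N$, where $N=d|V|=O(d^4)$. Create *twins* $a_i,b_i$ with features
$$x_{b_i}=iB\,\mathbf1,\qquad x_{a_i}=iB\,\mathbf1+z_i.$$
For large $B$ the features are distinct, and each $\tilde p$ decides a comparison between candidates with indices $i\neq j$ by the sign of $(i-j)\langle\mathbf1,\tilde p\rangle$. Thus every $\tilde p$ is nondegenerate. Among the grid voters $p_t$, the answer to a comparison of twins depends on at most one coordinate of $t$, and every other answer is constant.

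Suppose a convex loss as in the theorem guarantees PO on this candidate set. With $g$ from Step 1, put
$$\varphi(p)=g(\sigma_{\tilde p})-g(\bar\sigma_{\tilde p})\qquad(p\in Q).$$
Lemma 3.2, applied to the cluster of $v\in V$, gives a vector that represents $v$ on $Q$ under $\varphi$. By Lemma 3.5, there is a matrix $A$ with
$$\operatorname{sgn}\langle u,A\varphi(p_t)\rangle=\operatorname{sgn}\langle u,p_t\rangle\qquad(u\in U,\ t\in T).$$

We claim that $t\mapsto A\varphi(p_t)$ is reducible.

- For a $k$-comparison loss with $k<\kappa(d)$, the coordinates of $g$ are polynomials of degree at most $\kappa(d)-1$ in the answers. Monomials of even degree cancel in $\varphi$. The remaining ones have degree at most $\kappa(d)-2\le d-2$, so each ignores a coordinate of $t$.
- For a length-$k$ loss with $k\le2d-3$, each list contains at most $d-2$ pairs of twins. Its order under $\sigma_{p_t}$, and under the reverse ranking, therefore ignores a coordinate of $t$.

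In both cases we contradict Lemma 3.3. ∎

The proof uses only finitely many strict inequalities and linear independence conditions on the features. The theorem therefore holds for all sufficiently small perturbations of this candidate set.

### 3.2 Strict Reversals

Call a loss *regular* if every $L(\cdot;\sigma)$ is twice continuously differentiable, has a positive definite Hessian everywhere, and attains its minimum at a nonzero vector. Weighted BTL and Plackett–Luce losses with a ridge penalty are regular, and so is the loss we construct in Section 4.2.

**Theorem 3.6.** *For every $d\ge3$ there is a set of $O(d^5)$ candidates in $\mathbb R^d$ with the following property. For every regular $k$-comparison loss with $k<\kappa(d)$, and every regular length-$k$ loss with $k<2d-2$, there is an unweighted profile whose unique minimizer strictly reverses a unanimous comparison.*

The proof is in Appendix A.5.

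## 4 Losses That See Enough

### 4.1 Short Lists Determine the Profile

The first part of the next theorem is due to Varchenko and Gelfand [14]. We include the short argument because the second part builds on it.

**Theorem 4.1.** *For every candidate set in $\mathbb R^d$, every function on $\Sigma$ lies in $\mathcal F_d$. If $d\ge3$, it also lies in $\mathcal G_{2d-2}$.*

*Proof.* Fix one orientation of each pair of candidates, and write $s_H=\prod_{h\in H}s_h$. These monomials span all functions on $\Sigma$, since the indicator of a ranking is a product of factors $(1\pm s_h)/2$.

Suppose that $\sum_{h\in J}c_hz_h=0$, where $J\ne\emptyset$ and all $c_h\neq0$. On a feasible ranking, the numbers $y_h=\operatorname{sgn}(c_h)s_h$ are neither all $1$ nor all $-1$. Hence
$$\prod_{h\in J}(y_h+1)=0=\prod_{h\in J}(y_h-1).$$
Expanding the first product, and then the difference of the two, gives
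$$s_J\in\mathcal F_{|J|-1},\qquad\sum_{h\in J}\pm s_{J\setminus\{h\}}\in\mathcal F_{|J|-2}. \tag{3}$$
By the first relation, a monomial whose difference vectors are linearly dependent equals a polynomial of lower degree. This proves the first claim.

For the second claim, note that $\mathcal F_{d-1}\subseteq\mathcal G_{2d-2}$. It remains to treat $s_H$ when $H$ consists of $d$ comparisons with independent difference vectors. View $H$ as a graph, and induct on the number of candidates it touches. If this number is at most $2d-2$, we are done.

Otherwise $H$ is a matching, or the disjoint union of a matching and a two-edge path. In either case it is a disjoint union of at least $d-1\ge2$ stars. Choose a center in each star, and let $f$ be a comparison between two centers. The nonzero vector $z_f$ is a combination, with nonzero coefficients, of the $z_h$ for $h$ in some nonempty $H'\subseteq H$. Apply the second relation in (3) to $J=H'\cup\{f\}$ and multiply by $s_{H\setminus H'}$. This gives
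$$s_H+\sum_{h\in H'}\pm s_{(H\cup\{f\})\setminus\{h\}}\in\mathcal F_{d-1}.$$
Each set $(H\cup\{f\})\setminus\{h\}$ again has independent difference vectors. It touches fewer candidates than $H$, because the endpoint of $h$ that is not a center is lost. The induction is complete. ∎

Applying the theorem to indicators of rankings, we see that for $d\ge3$ each weight $\pi(\sigma)$ is a linear function of the statistics of lists of length $2d-2$, however many candidates there are.

### 4.2 A Pareto Optimal Convex Loss

**Theorem 4.2.** *Every candidate set in $\mathbb R^d$, $d\ge2$, admits a regular convex loss that guarantees PO and is both a $\kappa(d)$-comparison loss and a length-$(2d-2)$ loss.*

*Proof.* For each $\sigma\in\Sigma$ choose a nondegenerate unit vector $\theta_\sigma$ that induces it, with $\theta_{\bar\sigma}=-\theta_\sigma$. Let
$$L(\theta;\sigma)=\|\theta-\theta_\sigma\|^2=\|\theta\|^2+1-2\langle\theta,\theta_\sigma\rangle.$$
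This loss is regular. On any profile it is strongly convex, and its minimizer is the weighted mean of the vectors $\theta_\sigma$. If $h$ is unanimous, each of these vectors has positive inner product with $z_h$, and so does their mean. Hence $L$ guarantees PO.

By Theorem 4.1, $\theta_\sigma=\sum_{|H|\le d}c_Hs_H(\sigma)$ for some vectors $c_H\in\mathbb R^d$. Since $\theta_\sigma=(\theta_\sigma-\theta_{\bar\sigma})/2$, the monomials of even degree can be dropped. Thus $L(\theta;\cdot)\in\mathcal F_{\kappa(d)}$. Membership in $\mathcal G_{2d-2}$ follows from Theorem 4.1 when $d\ge3$, and from $\mathcal F_1=\mathcal G_2$ when $d=2$. ∎

The individual terms can be made convex and nonnegative too. Write $\theta_\sigma=\frac1M\sum_{i=1}^M\psi_i(\sigma)$, where each $\psi_i$ depends on one tuple of comparisons or on one list. Then $\frac1M\sum_i\|\theta-\psi_i(\sigma)\|^2$ differs from $L$ by a quantity independent of $\theta$. Training is therefore least squares, with a target vector attached to each possible response to each short query.

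Theorems 3.1 and 4.2 together give the thresholds of Section 1.2. They also show that the length $2d-2$ in Theorem 4.1 is optimal.

### 4.3 The Role of Convexity

Pairwise statistics do reveal which comparisons are unanimous. The lower bound arises because a convex loss cannot use this information, as the next result confirms.

**Theorem 4.3.** *Every candidate set admits a smooth, possibly nonconvex, 1-comparison loss that guarantees PO.*

*Proof.* Let $N=\binom m2$, and let $s(\sigma)\in\{\pm1\}^N$ be the vector of answers. Choose a finite $\frac1{2N}$-net $Y$ inside $\operatorname{conv}s(\Sigma)$.

Each $y\in Y$ is the mean of $s$ under some distribution on $\Sigma$. If $|y_h|>1-1/N$, a ranking drawn from this distribution disagrees with $\operatorname{sgn}y_h$ with probability less than $1/(2N)$. By a union bound, some $\tau_y\in\Sigma$ agrees with $\operatorname{sgn}y_h$ for all such $h$.

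Choose disjoint closed balls $B_y$ of positive radius, each consisting of nondegenerate vectors that induce $\tau_y$. Let $\Gamma:\mathbb R^d\to\mathbb R^N$ be smooth and equal to $y$ on $B_y$. Let $\rho\ge0$ be smooth, equal to $0$ at the centers of the balls and to $1$ outside them. Then
$$L(\theta;\sigma)=\|\Gamma(\theta)-s(\sigma)\|^2+\rho(\theta)$$
is a 1-comparison loss.

On a profile of total weight one, the loss equals $\|\Gamma(\theta)-s(\pi)\|^2+\rho(\theta)$ up to an additive constant. The infimum of this expression is at most $1/(4N^2)$. Suppose $\theta$ ties or reverses a unanimous comparison. If $\theta$ is outside the balls, the expression is at least $1$. If $\theta\in B_y$, then $\tau_y$ reverses that comparison, so $y$ and $s(\pi)$ differ by at least $1/N$ in its coordinate. The expression is then at least $1/N^2$. ∎

## 5 Discussion

Convex training is compatible with Pareto optimality on every finite candidate set, and the amount of joint information it needs is governed by the feature dimension. We close with three limitations and the questions they raise.

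First, the loss of Theorem 4.2 is tailored to the candidates and has $m^{O(d)}$ terms. We have not bounded the number of sampled responses needed to approximate it. An approximate form of PO may be achievable with much shorter queries.

Second, the lower bound is a worst-case result. Its instances have polynomial size and form an open set, but their features are very finely spaced. The thresholds for random features remain open. For losses that are not regular, Theorem 3.1 may yield only a tie on a weighted profile, and we do not know whether unweighted profiles always suffice.

Third, we have treated only PO. The same question can be asked of the other axioms of linear social choice, such as majority consistency and winner monotonicity.

## A Deferred Proofs

### A.1 Proof of Lemma 3.2

Gordan's theorem [1] states that finitely many vectors either all have positive inner product with some $w$, or have a nontrivial nonnegative combination equal to zero. Suppose the required $w$ does not exist. Then there are nonnegative weights $\pi_+$ on the rankings of $\Sigma'$ with all answers $1$, and $\pi_-$ on those with all answers $-1$, not both zero, such that
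$$g(\pi_+)=g(\pi_-).$$
If one of them were zero, the other would be stalled. So both are profiles. For each nonconstant pattern $s\in\{\pm1\}^d$, let $\pi_s$ be a single voter in $\Sigma'$ with that pattern. For the two constant patterns, use $\pi_+$ and $\pi_-$.

Given $y\in[0,1]^d$, draw $\omega$ uniformly from $(0,1)$ and set $s_i=1$ exactly when $\omega<y_i$. Let $\lambda_s(y)$ be the probability of pattern $s$, and define the profile $\pi(y)=\sum_s\lambda_s(y)\pi_s$. If $y_i=1$ then $z_i\in Z(\pi(y))$, and if $y_i=0$ then $-z_i\in Z(\pi(y))$.

The constant patterns have probabilities $\min_iy_i$ and $1-\max_iy_i$. A nonconstant pattern has probability
$$\max\Big\{0,\ \min_{s_i=1}y_i-\max_{s_i=-1}y_i\Big\}.$$
Thus $g(\pi(y))$ is continuous in $y$. Because $g(\pi_+)=g(\pi_-)$, it is also unchanged when $y$ moves within the cube in the direction $\mathbf1$.

We finish with the fixed-point argument familiar from variational inequalities [2]. Write $g(\pi(y))=\sum_i\gamma_i(y)z_i$. By Brouwer's theorem, some $y$ equals the Euclidean projection of $y-\gamma(y)$ onto the cube. At this point, $\gamma_i\le0$ if $y_i=1$, $\gamma_i\ge0$ if $y_i=0$, and $\gamma_i=0$ otherwise.

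If $y$ is on the boundary, then $\pi(y)$ is stalled. If $y$ is interior, then $g(\pi(y))=0$, and moving $y$ along $\mathbf1$ to the boundary again produces a stalled profile. Both cases contradict the hypothesis. ∎

### A.2 Proof of Lemma 3.3

On the space of reducible maps $\varphi:T\to\mathbb R^d$, consider the linear operator
$$M\varphi=\big(\langle u_{j,t_j},\varphi(t)\rangle\big)_{j\in[d-1],\,t\in T}.$$
It has the form $M=M_0+\delta M_1$, where $(M_1\varphi)_{j,t}=\varphi_{t_j}(t)$.

**$M_1$ is injective.** Suppose $M_1\varphi=0$, so that $\varphi_i(t)=0$ whenever $i$ is an entry of $t$. Fix any $i$ and $t$. For $J\subseteq[d-1]$, let $t^J$ be $t$ with its entries in $J$ replaced by $i$. Reducibility gives
$$\sum_J(-1)^{|J|}\varphi_i(t^J)=0.$$
Every term with $J\ne\emptyset$ vanishes, so $\varphi_i(t)=0$.

**Choice of $\delta$ and $\eta$.** Let $n=d^d$. The reducible maps have a basis of at most $n$ maps, each a standard basis vector times the indicator of an axis-parallel line in $T$. In this basis, $M_1$ has entries in $\{0,1\}$, and $M_0$ has integer entries of absolute value at most $d$.

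Choose a nonzero maximal minor of $M_1$. The corresponding minor of $M$ is an integer polynomial in $\delta$ whose leading coefficient is nonzero and at most $n!$ in absolute value. Let $q$ be the least number of the form $2^{2^\alpha}$ that exceeds $n!$, and set $\delta=1/q$. By the rational root theorem, the minor does not vanish at $\delta$.

The matrix $qM$ is therefore injective, with integer entries of absolute value at most $2dq$. Cramer's rule yields
$$\|\varphi\|_\infty\le K\|M\varphi\|_\infty,\qquad K=n\cdot n!\cdot(2dq)^n, \tag{4}$$
for all reducible $\varphi$. Let $1/\eta$ be the least number of the form $2^{2^\beta}$ that exceeds $K$. Since $q\le(n!)^2$, both $\alpha$ and $\beta$ are $O(\log n)=O(d\log d)$. Note also that $\eta<\delta<1/(20d)$.

**Part 1.** Let $p=p_t$ be the solution of
$$p_d=1,\qquad p_j=t_j-\delta p_{t_j}\quad(j\in[d-1]).$$
It exists and is unique because the right-hand side is a contraction. It satisfies $\|p\|_\infty\le2d$, so $|p_j-t_j|\le1/10$ and $p$ is positive. The product $\langle u_{j,i},p_t\rangle$ is zero if $t_j=i$, and is within $1/5$ of $t_j-i$ otherwise. Hence $\langle u_{j,i}\pm\eta e_d,p_t\rangle$ has sign $\pm$ if $t_j=i$, and the sign of $t_j-i$ otherwise.

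**Part 2.** Suppose a reducible $\varphi$ has the same signs. For all $j$ and $t$,
$$\langle u_{j,t_j},\varphi(t)\rangle-\eta\varphi_d(t)<0<\langle u_{j,t_j},\varphi(t)\rangle+\eta\varphi_d(t).$$
Thus $\|M\varphi\|_\infty<\eta\|\varphi\|_\infty$. This contradicts (4), since $K\eta<1$. ∎

### A.3 Proof of Lemma 3.4

We can set coordinate $i$ of a constructed vector $v$ to zero in one step, provided the result is nonzero: intersect $\operatorname{span}(v,e_i)$ with $\operatorname{span}(e_j:j\ne i)$. Starting from $\mathbf1$, this gives all vectors $e_i+e_{i+1}$ in $O(d^2)$ steps.

For $x>0$, write $[x]_{ij}=e_i+xe_j$. For distinct $i,j,l$, each vector on the left spans the intersection on the right:
$$\begin{aligned}
e_i+xe_j+xy\,e_l&:\quad\operatorname{span}([x]_{ij},e_l)\cap\operatorname{span}(e_i,[y]_{jl}),\\
e_i+(x+y)e_j+e_l&:\quad\operatorname{span}([x]_{ij},[y]_{lj})\cap\operatorname{span}([1]_{il},e_j),\\
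e_i+xe_j+ye_l&:\quad\operatorname{span}([x]_{ij},e_l)\cap\operatorname{span}([y]_{il},e_j).
\end{aligned}$$
Deleting a coordinate turns the first vector into $[xy]_{il}$ and the second into $[x+y]_{ij}$.

The first identity gives all $[1]_{ij}$ in $O(d^2)$ further steps. After that, multiplying by $1$ moves $[x]_{ij}$ to any other ordered pair of coordinates in $O(1)$ steps. Call $x$ *available* once some $[x]_{ij}$ has been constructed.

Sums and products of available numbers cost $O(1)$ steps. So do reciprocals, since $[1/x]_{ji}$ is a multiple of $[x]_{ij}$. By the third identity and rescaling, a nonnegative vector with at most three nonzero entries, all available, also costs $O(1)$ steps. The numbers $1,\dots,d$ cost $O(d)$ steps, and $\delta$ and $\eta$ cost $O(d\log d)$ steps by repeated squaring.

Now let $u=u_{j,i}\pm\eta e_d$. Start with $a=e_j+\delta e_i$ and $b=ie_d$, and add $\eta e_d$ to one of them so that $u=a-b$. These two vectors are nonnegative, linearly independent, and supported in some three-element set $I\supseteq\{i,j,d\}$. Choose $l\in I$ with $e_l\notin\operatorname{span}(a,b)$. Then $u$ spans
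$$\operatorname{span}(a,b)\cap\operatorname{span}(a+e_l,\,b+e_l).$$
Each of the $2d(d-1)$ vectors in $U$ therefore costs $O(1)$ steps, and all auxiliary vectors are nonnegative. ∎

### A.4 Proof of Lemma 3.5

Say that a set of points *samples* a family of nonzero vectors if every sign pattern without zeros that the family takes on $\mathbb R^d$ occurs at one of the points. A set that samples a family also samples its subfamilies.

**Claim.** *Suppose $w_0,\dots,w_d$ span $\mathbb R^d$ and $\sum_ic_iw_i=0$ with all $c_i\ne0$. Suppose each $\hat w_i$ represents $w_i$ on a set that samples this family. Then any $d$ of the $\hat w_i$ are independent, and $\sum_i\hat c_i\hat w_i=0$ for some $\hat c$ with the same signs as $c$.*

To prove the claim, note that the image of $p\mapsto(\langle w_i,p\rangle)_i$ is $c^\perp$. This hyperplane meets every open orthant except those with signs $\pm\operatorname{sgn}c$. Hence the $\hat w_i$ also take every other zero-free sign pattern.

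Let $\hat c$ be any nonzero linear relation among the $\hat w_i$. They cannot take a pattern $s\in\{\pm1\}^{d+1}$ with $s_i\hat c_i\ge0$ for all $i$, so every such $s$ equals $\pm\operatorname{sgn}c$. If $\hat c$ had a zero entry, two such patterns would differ in exactly one place, which is impossible. Thus every nonzero relation has signs $\pm\operatorname{sgn}c$, and the claim follows.

We prove the lemma by induction on $r$, for all finite $P$ at once.

**Base case.** For $r=d+1$, take $V=\{e_1,\dots,e_d,\mathbf1\}$, and let $Q\supseteq P$ be a finite set that samples $V$. By the claim, the representatives $\hat e_i$ form a basis, and $\hat{\mathbf1}=\sum_ic_i\hat e_i$ with all $c_i>0$. The matrix $A$ with rows $c_i\hat e_i$ has the required property.

**Inductive step.** Let $v=v_r$ span $\operatorname{span}(a,b)\cap E$. If $v$ is a multiple of an earlier vector, the induction hypothesis suffices. Otherwise $a,b$ are independent, $v=\mu a+\nu b$ with $\mu,\nu\ne0$, and $a\notin E$.

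Take a basis of $E$ consisting of earlier vectors, and extend it by standard basis vectors to $y_1,\dots,y_{d-1}$ so that $a,y_1,\dots,y_{d-1}$ is a basis of $\mathbb R^d$. Let $\lambda$ be the $a$-coordinate in this basis. The kernel of $\lambda$ within $\operatorname{span}(a,b)$ is $\mathbb Rv$.

We choose two sets $W^+,W^-\subset\mathcal A$ of $d-1$ vectors each, with the following properties.

1. Each of their members has the sign of $v$ at every $p\in P$ with $\langle v,p\rangle\ne0$.
2. Each set $W^\pm\cup\{a,b\}$ spans $\mathbb R^d$. Some combination of $W^\pm$ with positive coefficients equals a combination of $a,b$ whose coefficients have the signs of $\mu,\nu$.
3. Each $w\in W^\pm$ has only nonzero coordinates in the basis $a,y_1,\dots,y_{d-1}$, and $\lambda(w)$ has sign $\pm$.

To obtain them, take $\zeta_1,\dots,\zeta_{d-1}$ that sum to zero and span a complement of $\operatorname{span}(a,b)$. For small $\varepsilon>0$, the vectors $v\pm\varepsilon a+\varepsilon^2\zeta_i$ lie in $\mathcal A$ and satisfy properties 1 and 2 and the sign condition in property 3. These conditions are open, because the linear relation among $d+1$ spanning vectors varies continuously. A small generic perturbation gives the rest of property 3.

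Let $P_1\supseteq P$ be a finite set that samples $\{v_1,\dots,v_{r-1}\}\cup W^+\cup W^-$. Apply the induction hypothesis to $P_1$, obtaining $V_1$ and $Q$. Set $V=V_1\cup W^+\cup W^-$, so that $|V|\le2dr$.

Suppose every member of $V$ has a representative on $Q$ under $\varphi$. The induction hypothesis gives an invertible $A$ such that $v_1,\dots,v_{r-1}$ represent themselves on $P_1$ under $A\varphi$. Each $w\in W^\pm$ still has a representative $\hat w$ under $A\varphi$, obtained by applying $A^{-\top}$ to the old one.

Apply the claim to $W^\pm\cup\{a,b\}$. It gives a positive combination $\xi^\pm$ of $\{\hat w:w\in W^\pm\}$ that lies in $\operatorname{span}(a,b)$ and whose $b$-coefficient has the sign of $\nu$. Next apply it to $\{w,a,y_1,\dots,y_{d-1}\}$ for each $w\in W^\pm$. It shows that $\lambda(\hat w)$ has sign $\pm$. Hence $\lambda(\xi^+)>0>\lambda(\xi^-)$.

Some positive combination of $\xi^+$ and $\xi^-$ therefore lies in $\mathbb Rv$. Its $b$-coefficient has the sign of $\nu$, so it is a positive multiple of $v$. Thus $v$ is a positive combination of the vectors $\hat w$. By property 1, $v$ represents itself on $P$ under $A\varphi$. ∎

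### A.5 Proof of Theorem 3.6

We modify Step 4 of the proof of Theorem 3.1. For each cluster, fix $2^d$ points at which it takes all sign patterns. Extend every cluster vector $z$ to a *bundle* of $d$ independent vectors, so close to $z$ that they share its sign at the points fixed for its cluster and at every $\tilde p$. Create twins for all bundle vectors as before. There are now $O(d^5)$ candidates, and among the grid voters every answer still depends on at most one coordinate of $t$.

Let $L$ be a regular loss as in the theorem. Then $g(\sigma)=-\nabla L(0;\sigma)\ne0$ for all $\sigma$. Each $L(\cdot;\sigma)$ is strictly convex and has a minimizer, so it is coercive. Hence every profile has a unique minimizer $\theta^*(\pi)$. By the implicit function theorem, $\theta^*$ is continuously differentiable in the weights on any fixed support.

Suppose no unweighted profile gives a strict reversal. By rescaling and the density of rational weights,
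$$\langle\theta^*(\pi),z_h\rangle\ge0\quad\text{for every profile $\pi$ and every unanimous }h. \tag{5}$$

Fix a cluster. Let $\Sigma'$ consist of the rankings whose answers are constant within each of its $d$ bundles. This set contains every $\sigma_{\tilde p}$ and its reverse. It also contains all $2^d$ patterns of answers to the cluster, as we see by perturbing the fixed points to be nondegenerate.

We claim that no profile $\pi$ supported on $\Sigma'$ is stalled. If one were, then (2), (5) and uniqueness would give $\theta^*(\pi)=0$. Pick $\sigma$ in the support of $\pi$ and change its weight by $\varepsilon$. The derivative of the minimizer at $\varepsilon=0$ is
$$\big(\nabla^2L(0;\pi)\big)^{-1}g(\sigma)\ne0.$$
Since (5) holds for small $\varepsilon$ of both signs, this derivative is orthogonal to the difference vector of every unanimous comparison. But $Z(\pi)\neq\emptyset$ and $\pi$ is supported on $\Sigma'$, so the voters agree on an entire bundle, and that bundle spans $\mathbb R^d$. This is a contradiction.

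Lemma 3.2 now gives a representative on $Q$ for every $v\in V$. The rest of Step 4 applies unchanged and contradicts Lemma 3.3. ∎
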